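\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of consistent inversion for\\ Poisson-Laguerre tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The cells of a Poisson-Laguerre tessellation determine their generators up to a dilation and a translation. Van der Jagt, Jongbloed and Vittorietti estimate these two parameters by weighted least squares, and prove consistency provided that a volume-weighted mean of the generators stays bounded. We give a short proof of their theorem. The estimation error is written as a linear regression of the vector joining a generator to a point of its cell, after which only the ergodic theorem and the Cauchy-Schwarz inequality are needed. A further argument shows that the boundedness condition can be dropped. For every locally finite weight measure and every convex averaging sequence, the error in the reconstructed generator locations tends to zero almost surely, uniformly over the window. This solves a problem left open by these authors.
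\end{abstract}

\section{Introduction}

A Laguerre tessellation assigns each point of space to the weighted generator that is closest in the sense of the power distance. When the generators form a Poisson process one obtains the Poisson-Laguerre tessellation, see \cite{LZ} and \cite{GW}. Statistical methods for this model, such as those in \cite{JJV25} and \cite{BGH}, take the generators as input, whereas an image of a material shows only cells. One therefore wants to recover the former from the latter.

Different configurations of generators can have the same cells, as was observed in \cite{Duan}. Indeed, any dilation and translation of the generators can be compensated by a change of weights \cite{Meyron}. Van der Jagt, Jongbloed and Vittorietti \cite{JJV} showed that for $d\geq2$, under regularity and general position assumptions, this is the only ambiguity in the locations of the generators of non-empty cells. For the Poisson model they proposed to select the dilation and the translation by weighted least squares. The different problem of recovering the cells from their volumes and centroids is treated in \cite{BPR}.

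The main result of \cite{JJV}, Theorem 4 there, states that the least squares estimator is consistent if a certain weighted mean $A_n$ of the generators is bounded, in probability or almost surely. We know of no proof other than the original one. That proof first finds the pointwise limit of the criterion function. This takes moment bounds for cell volumes, and a cone construction which gives a positive density of cells lying between two balls of fixed radii. Strong convexity then yields consistency of an auxiliary estimator, which is finally compared with the actual one. The condition on $A_n$ is verified in Theorem 7 of \cite{JJV}, by stabilization and the Poincar\'e inequality, for bounded weights and dilated centered windows. Consistency for general weight measures is stated there as an open problem.

In this paper we integrate over the points of space instead of summing over cells, so that no estimate for an individual cell is required. Let $X(y)$ be the generator of the cell containing $y$. The displacement $Z(y)=y-X(y)$ is a stationary random field, and the estimation error is the least squares regression of $Z$ on $X$. The slope of a regression is at most the standard deviation of the response divided by that of the regressor. Here the first stays bounded. The second diverges, because $X(y)+Z(y)=y$ ranges uniformly over a set of large volume. This proves the theorem. The same field gives a brief verification of the condition on $A_n$ for arbitrary weight measures and, with one more lemma, almost sure consistency without any condition.

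The estimator, its closed form and the use of the spatial ergodic theorem are taken from \cite{JJV}, but no result of that paper enters our proofs. Regarding a tessellation as a transport of Lebesgue measure is standard, and the expectation in Lemma \ref{lem_averages} is an instance of the mass transport principle, see \cite{LT} and \cite{KLLY}. The idea behind Proposition \ref{prop_tight}, that displacing a uniform mass causes fluctuations mainly at the boundary of a window, is familiar from perturbed lattices \cite{GS}. Lemma \ref{lem_weighted} is a variant of known ergodic theorems with weights, see \cite{Faggionato} and the references given there.

Section \ref{sec_prelim} fixes notation and states the ergodic theorem. In section \ref{sec_wls} we recall the estimator and study the displacement field. The theorem of \cite{JJV} is proved in section \ref{sec_consistency}, where we also remove its hypothesis. Section \ref{sec_conclusion} contains some remarks, and section \ref{sec_proofs} contains two proofs which are needed only for the extensions.

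\section{Preliminaries}\label{sec_prelim}

We mostly keep the notation of \cite{JJV}. Thus $\nu_d$ is Lebesgue measure on $\RR^d$, $\bar B(x,r)$ is the closed ball with center $x$ and radius $r$, and $\kappa_d=\nu_d(\bar B(0,1))$. The centroid of a convex body $K$ is $c(K)=\nu_d(K)^{-1}\int_K y\,\mathrm{d}y$. A convex averaging sequence $(W_n)_{n\geq1}$ is an increasing sequence of compact convex sets whose inradii tend to infinity. Discarding finitely many terms, we assume that $\nu_d(W_1)>0$.

\subsection{Point processes and ergodicity}

Let $\mathbb{F}$ be a non-zero measure on $(0,\infty)$ which is locally finite, meaning that $F(z):=\mathbb{F}((0,z])<\infty$ for all $z>0$. Let $\eta$ be a Poisson process on $\RR^d\times(0,\infty)$ with intensity measure $\nu_d\times\mathbb{F}$. Its distribution is invariant under the shifts $S_v\eta=\{(x-v,h):(x,h)\in\eta\}$. Since its restrictions to disjoint sets are independent, $\eta$ is mixing under these shifts, and hence ergodic.

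We call a random measure $\xi$ on $\RR^d$ covariant if it is a measurable function of $\eta$ and $\xi(B;S_v\eta)=\xi(B+v;\eta)$ for all $v\in\RR^d$ and all Borel sets $B$. Such a measure is stationary and ergodic. The one external result we need is the following case of the spatial ergodic theorem.

\begin{theorem}[Theorem 12.2.IV in \cite{DVJ}]\label{thm_ergodic}
Let $\xi$ be a covariant random measure with intensity $\gamma=\EE\,\xi([0,1]^d)<\infty$. For every convex averaging sequence, $\xi(W_n)/\nu_d(W_n)\to\gamma$ almost surely and in $L^1$.
\end{theorem}

\subsection{Laguerre cells and the displacement field}

The power of $y\in\RR^d$ with respect to $(x,h)$ is $\Vert y-x\Vert^2+h$. The Laguerre cell $C((x,h),\eta)$ consists of those $y$ for which $(x,h)$ minimizes the power among all points of $\eta$. Almost surely $\eta$ is non-empty and has finitely many points in each bounded set, so a minimizer exists for every $y$. Denote its location by $X(y)$, breaking ties lexicographically, and define the displacement field
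\[Z(y):=y-X(y).\]
We have $Z(y;\eta)=Z(0;S_y\eta)$, so each $Z(y)$ is distributed as $Z(0)$. Two distinct weighted points tie at most on a hyperplane. Hence almost every $y$ lies in exactly one cell, and
\begin{equation}\label{eq_sum_integral}
\sum_{(x,h)\in\eta}\int_{C((x,h),\eta)}G(x,y)\,\mathrm{d}y=\int_{\RR^d}G(X(y),y)\,\mathrm{d}y
\end{equation}
for measurable $G$, whenever the integrand on the right is non-negative or integrable. By Fubini's theorem and stationarity, there is almost surely no tie at $y=0$.

\section{Inversion via weighted least squares}\label{sec_wls}

\subsection{Definition of the estimator}

Fix a convex averaging sequence $(W_n)_{n\geq1}$. In the setting of \cite{JJV}, one observes the non-empty cells whose generator $x$ lies in $W_n$. In place of $x$ one is given $(x-c_0)/\lambda_0$, where $\lambda_0>0$ and $c_0\in\RR^d$ are unknown. The estimator $(\hat\lambda_n,\hat c_n)$ is the minimizer over $\RR\times\RR^d$ of
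\begin{equation}\label{eq_criterion}
T_n(\lambda,c)=\frac{1}{\nu_d(W_n)}\sum_{(x,h)\in\eta}\ind_{W_n}(x)\int_{C((x,h),\eta)}\left\Vert\lambda\,\frac{x-c_0}{\lambda_0}+c-y\right\Vert^2\mathrm{d}y,
\end{equation}
see equation (12) in \cite{JJV}. We will see that almost surely the minimizer is unique for all large $n$, so its definition in the remaining cases is immaterial. The weighted mean of the generators mentioned in the introduction is
\begin{equation}\label{eq_An}
A_n=\frac{1}{\nu_d(W_n)}\sum_{(x,h)\in\eta}\ind_{W_n}(x)\,\nu_d(C((x,h),\eta))\,x.
\end{equation}

We measure the estimation error in the coordinates
\[a=\frac{\lambda}{\lambda_0}-1,\qquad b=c-\frac{\lambda}{\lambda_0}c_0,\]
and write $(a_n,b_n)$ for the coordinates of $(\hat\lambda_n,\hat c_n)$. This change of variables is an affine bijection sending $(\lambda_0,c_0)$ to $(0,0)$, so consistency means that $(a_n,b_n)\to(0,0)$. Let $U_n=\{y:X(y)\in W_n\}$, which up to a null set is the union of the observed cells. By (\ref{eq_sum_integral}),
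\begin{equation}\label{eq_regression}
T_n(\lambda,c)=\frac{1}{\nu_d(W_n)}\int_{U_n}\Vert aX(y)+b-Z(y)\Vert^2\,\mathrm{d}y,\qquad A_n=\frac{1}{\nu_d(W_n)}\int_{U_n}X(y)\,\mathrm{d}y.
\end{equation}

\subsection{Limiting behavior of the displacements}

\begin{lemma}\label{lem_moments}
We have $\EE\Vert Z(0)\Vert^2<\infty$ and $\EE Z(0)=0$.
\end{lemma}

\begin{proof}
Fix $z$ with $F(z)>0$, and let $R$ be the distance from the origin to the nearest generator of weight at most $z$. Then $\PP(R>r)=\exp(-\kappa_dF(z)r^d)$, so $\EE R^2<\infty$. The minimal power of the origin is at most $R^2+z$. As weights are positive, it follows that $\Vert Z(0)\Vert^2\leq R^2+z$. The reflection $(x,h)\mapsto(-x,h)$ preserves the distribution of $\eta$ and almost surely changes the sign of $Z(0)$. Hence $\EE Z(0)=0$.
\end{proof}

For a Borel function $f:\RR^d\to\RR$ and a bounded Borel set $B\subset\RR^d$, define
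\[\xi_f(B)=\int_{\RR^d}\ind_B(X(y))f(Z(y))\,\mathrm{d}y.\]

\begin{lemma}\label{lem_averages}
If $\EE|f(Z(0))|<\infty$, then $\EE\,\xi_f(B)=\nu_d(B)\,\EE f(Z(0))$, and almost surely
\[\lim_{n\to\infty}\frac{1}{\nu_d(W_n)}\int_{U_n}f(Z(y))\,\mathrm{d}y=\EE f(Z(0)).\]
\end{lemma}

\begin{proof}
By linearity we may take $f\geq0$. Since $X(y)=y-Z(y)$ and $Z(y)$ is distributed as $Z(0)$, Fubini's theorem gives
\[\EE\,\xi_f(B)=\int_{\RR^d}\EE\big(\ind_B(y-Z(0))f(Z(0))\big)\,\mathrm{d}y=\nu_d(B)\,\EE f(Z(0)).\]
So $\xi_f$ is a covariant random measure with intensity $\EE f(Z(0))$. The integral over $U_n$ equals $\xi_f(W_n)$, and Theorem \ref{thm_ergodic} applies.
\end{proof}

\section{Consistency of the estimator}\label{sec_consistency}

We can now prove the main theorem of \cite{JJV}.

\begin{theorem}[Consistent inversion, Theorem 4 in \cite{JJV}]\label{thm_main}
Let $A_n$ be as in (\ref{eq_An}).
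\begin{enumerate}
\item If $(A_n)_{n\geq1}$ is uniformly tight, then $(\hat\lambda_n,\hat c_n)\to(\lambda_0,c_0)$ in probability.
\item If $\sup_{n\geq1}\Vert A_n\Vert<\infty$ almost surely, then $(\hat\lambda_n,\hat c_n)\to(\lambda_0,c_0)$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Denote the mean and the standard deviation over $U_n$ of a function $V$ by
\[m_n(V)=\frac{1}{\nu_d(U_n)}\int_{U_n}V(y)\,\mathrm{d}y,\qquad s_n(V)=m_n\big(\Vert V-m_n(V)\Vert^2\big)^{1/2}.\]
Apply Lemma \ref{lem_averages} to the constant $1$, the coordinate functions and the squared norm. In view of Lemma \ref{lem_moments}, almost surely
\begin{equation}\label{eq_limits}
D_n:=\frac{\nu_d(U_n)}{\nu_d(W_n)}\to1,\qquad m_n(Z)\to0,\qquad s_n(Z)^2\to\EE\Vert Z(0)\Vert^2<\infty.
\end{equation}
Let $\rho_n$ be the radius of a ball of volume $\nu_d(U_n)/2$, so that $\rho_n\to\infty$. Wherever this ball is centered, at least half of $U_n$ lies outside it. Since $X(y)+Z(y)=y$, we get $s_n(X+Z)^2\geq\rho_n^2/2$. By the triangle inequality, almost surely
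\begin{equation}\label{eq_spread}
s_n(X)\geq\rho_n/\sqrt2-s_n(Z)\to\infty.
\end{equation}
Splitting the mean square in (\ref{eq_regression}) into variance and squared mean gives
\begin{equation}\label{eq_split}
T_n(\lambda,c)=D_n\Big(s_n(aX-Z)^2+\Vert a\,m_n(X)+b-m_n(Z)\Vert^2\Big),
\end{equation}
where $m_n(X)=A_n/D_n$. As soon as $s_n(X)>0$, this has the unique minimizer
\[a_n=\frac{m_n\big(\langle X-m_n(X),Z-m_n(Z)\rangle\big)}{s_n(X)^2},\qquad b_n=m_n(Z)-\frac{a_n}{D_n}A_n.\]
The Cauchy-Schwarz inequality, (\ref{eq_limits}) and (\ref{eq_spread}) yield $|a_n|\leq s_n(Z)/s_n(X)\to0$ almost surely. In the formula for $b_n$, both $m_n(Z)$ and $a_n/D_n$ therefore tend to zero almost surely. Hence $b_n\to0$ in probability under the first hypothesis, and almost surely under the second.
\end{proof}

\begin{remark}
The pointwise limit of $T_n$, on which the original proof is built (Theorem 3 in \cite{JJV}), can be read off from (\ref{eq_limits})--(\ref{eq_split}). It equals $\Vert c-c_0\Vert^2+\EE\Vert Z(0)\Vert^2$ if $\lambda=\lambda_0$, and it is infinite otherwise.
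\end{remark}

The rest of the paper goes beyond Theorem \ref{thm_main} and concerns its hypotheses. Tightness is established in \cite{JJV} for $\mathbb{F}$ of bounded support and $W_n=n^{1/d}W$, where $W$ is a convex body with $c(W)=0$. The next proposition, proved in section \ref{sec_proofs}, gives it for every $\mathbb{F}$.

\begin{proposition}\label{prop_tight}
If $\bar B(0,r)\subset W_n\subset\bar B(0,r')$ with $r>0$, then
\[\EE\Vert A_n-c(W_n)\Vert\leq\left(1+\frac{2dr'}{r}\right)\EE\Vert Z(0)\Vert.\]
In particular, $(A_n)_{n\geq1}$ is uniformly tight if $W_n=n^{1/d}W$ for a convex body $W$ with $c(W)=0$.
\end{proposition}

The same bound shows that both hypotheses of Theorem \ref{thm_main} fail for $W_n=n^{1/d}W$ if the origin is interior to $W$ and $c(W)\neq0$. The estimator is nevertheless consistent. To show this we insert slowly varying weights in the ergodic theorem. The proof of the following lemma is also in section \ref{sec_proofs}.

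\begin{lemma}\label{lem_weighted}
Let $\mu=\mu_1-\mu_2$, where $\mu_1$ and $\mu_2$ are covariant random measures with the same finite intensity. Let $\varepsilon_n\to0$, and let $\mathcal{G}_n$ be the class of $\varepsilon_n$-Lipschitz functions $g:W_n\to[-1,1]$. Then, almost surely,
\[\lim_{n\to\infty}\frac{1}{\nu_d(W_n)}\sup_{g\in\mathcal{G}_n}\left|\int_{W_n}g\,\mathrm{d}\mu\right|=0.\]
\end{lemma}

\begin{theorem}[Unconditional consistency]\label{thm_uniform}
For every non-zero locally finite $\mathbb{F}$ and every convex averaging sequence, almost surely
\[\Delta_n:=\max_{x\in W_n}\left\Vert\hat\lambda_n\frac{x-c_0}{\lambda_0}+\hat c_n-x\right\Vert\to0\qquad\text{and}\qquad(\hat\lambda_n,\hat c_n)\to(\lambda_0,c_0).\]
\end{theorem}

\begin{proof}
Write $\xi$ for $\xi_f$ with $f=1$, and $\zeta_j$ for $\xi_f$ with $f$ the $j$-th coordinate function. By Lemmas \ref{lem_moments} and \ref{lem_averages}, we may apply Lemma \ref{lem_weighted} to each of $\xi-\nu_d,\zeta_1,\dots,\zeta_d$. Take $\varepsilon_n=4/\diam(W_n)$, and let $\delta_n$ be the largest of the resulting $d+1$ normalized suprema. Then $\delta_n\to0$ almost surely.

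Note that $\Delta_n=\max_{x\in W_n}\Vert a_nx+b_n\Vert$. Consider a large $n$ with $\Delta_n>0$, and put $u(x)=(a_nx+b_n)/\Delta_n$. This map sends $W_n$ into the unit ball and multiplies all distances by the same factor, which is therefore at most $2/\diam(W_n)$. Hence the coordinates $u_1,\dots,u_d$ and the function $\Vert u\Vert^2$ belong to $\mathcal{G}_n$. Since $(a_n,b_n)$ minimizes (\ref{eq_regression}), the residual $a_nX+b_n-Z$ is orthogonal to $u(X)$ in $L^2(U_n;\RR^d)$. That is,
\begin{equation}\label{eq_normal}
\Delta_n\int_{W_n}\Vert u\Vert^2\,\mathrm{d}\xi=\sum_{j=1}^d\int_{W_n}u_j\,\mathrm{d}\zeta_j\leq d\,\delta_n\nu_d(W_n).
\end{equation}
Choose $p\in W_n$ with $\Vert u(p)\Vert=1$. As $u$ is affine, $\Vert u\Vert\geq\frac34-\frac14=\frac12$ on the set $\frac34p+\frac14W_n$, which lies in $W_n$ and has volume $4^{-d}\nu_d(W_n)$. Therefore
\[\int_{W_n}\Vert u\Vert^2\,\mathrm{d}\xi\geq\int_{W_n}\Vert u\Vert^2\,\mathrm{d}\nu_d-\delta_n\nu_d(W_n)\geq\big(4^{-d-1}-\delta_n\big)\nu_d(W_n).\]
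With (\ref{eq_normal}) this gives $\Delta_n(4^{-d-1}-\delta_n)\leq d\,\delta_n$, which is also true if $\Delta_n=0$. So $\Delta_n\to0$ almost surely. Finally, $|a_n|\leq2\Delta_n/\diam(W_n)\to0$, and for a fixed $x_1\in W_1$ we have $\Vert b_n\Vert\leq\Delta_n+|a_n|\,\Vert x_1\Vert\to0$.
\end{proof}

\section{Concluding remarks}\label{sec_conclusion}

The Poisson assumption was used only for ergodicity and for Lemma \ref{lem_moments}. Theorems \ref{thm_main} and \ref{thm_uniform} therefore hold for any non-empty, locally finite, simple point process on $\RR^d\times(0,\infty)$ which is stationary and ergodic, and for which $Z(0)$ is centered and square integrable.

Some questions are not addressed here. Proposition \ref{prop_tight} recovers the tightness in Theorem 7 of \cite{JJV}, which is the part relevant to consistency, but not the $L^2$ rate for $A_n$ obtained there for bounded weights. The uniform statement in Theorem \ref{thm_uniform} concerns the locations of the generators, and we make no such claim for their weights. In particular, we do not settle whether $F$ is estimated consistently from the reconstructed generators. As in the theoretical part of \cite{JJV}, edge effects are ignored.

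\section{Additional proofs}\label{sec_proofs}

Both proofs use the following consequence of convexity. For a compact convex set $K$ and $s\geq0$, let $K^{s}=\{x:\bar B(x,s)\subset K\}$, which is again compact and convex. If $\bar B(p,r)\subset K$ and $s\leq r$, then $(1-\frac sr)K+\frac sr\bar B(p,r)\subset K$. Hence
\begin{equation}\label{eq_inner}
\left(1-\frac sr\right)K+\frac sr\,p\subset K^{s},\qquad\text{and so}\qquad\nu_d(K\setminus K^{s})\leq\frac{ds}{r}\,\nu_d(K).
\end{equation}
The last inequality holds trivially for $s>r$ as well.

\begin{proof}[Proof of Proposition \ref{prop_tight}]
Write $K=W_n$ and $\psi(y)=y\ind_K(y)$. By (\ref{eq_regression}),
\[A_n-c(K)=\frac{1}{\nu_d(K)}\int_{\RR^d}\big(\psi(y-Z(y))-\psi(y)\big)\,\mathrm{d}y.\]
Since $Z(y)$ is distributed as $Z(0)$, Fubini's theorem gives
\[\EE\Vert A_n-c(K)\Vert\leq\frac{1}{\nu_d(K)}\,\EE\int_{\RR^d}\Vert\psi(y-Z(0))-\psi(y)\Vert\,\mathrm{d}y.\]
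Put $v=Z(0)$. The integrand equals $\Vert v\Vert$ on $K\cap(K+v)$, is at most $r'$ on the symmetric difference of $K$ and $K+v$, and vanishes elsewhere. As $K^{\Vert v\Vert}\subset K\cap(K+v)$, the symmetric difference has volume at most $2d\Vert v\Vert\nu_d(K)/r$ by (\ref{eq_inner}). This proves the bound. If $W_n=n^{1/d}W$ with $c(W)=0$, then $c(W_n)=0$ and the origin is interior to $W$, so $r'/r$ can be chosen independently of $n$. Tightness follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_weighted}]
Let $\tau=\mu_1+\mu_2$, fix $s\in\NN$ and put $B=\bar B(0,s)$. By (\ref{eq_inner}), the sets $W_n^{2s}$ form a convex averaging sequence from some index on, and $\nu_d(W_n^{2s})/\nu_d(W_n)\to1$. Applying Theorem \ref{thm_ergodic} to $\tau$ along both sequences, we find that almost surely
\begin{equation}\label{eq_boundary}
\tau(W_n)=O(\nu_d(W_n))\qquad\text{and}\qquad\tau(W_n\setminus W_n^{2s})=o(\nu_d(W_n)).
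\end{equation}
For $g\in\mathcal{G}_n$ define the local average
\[\tilde g(x)=\frac{1}{\nu_d(B)}\int_{(B+x)\cap W_n^{s}}g(t)\,\mathrm{d}t.\]
This function vanishes outside $W_n$, is bounded by $1$ in absolute value, and differs from $g$ by at most $s\varepsilon_n$ on $W_n^{2s}$. By Fubini's theorem, $\int\tilde g\,\mathrm{d}\mu=\nu_d(B)^{-1}\int_{W_n^{s}}g(t)\mu(B+t)\,\mathrm{d}t$. Consequently,
\[\sup_{g\in\mathcal{G}_n}\left|\int_{W_n}g\,\mathrm{d}\mu\right|\leq\int_{W_n}\frac{|\mu(B+t)|}{\nu_d(B)}\,\mathrm{d}t+s\varepsilon_n\tau(W_n)+2\tau(W_n\setminus W_n^{2s}).\]
The first term on the right is the mass of $W_n$ under a covariant random measure with finite intensity $\EE|\mu(B)|/\nu_d(B)$. By Theorem \ref{thm_ergodic} and (\ref{eq_boundary}), almost surely
\[\limsup_{n\to\infty}\frac{1}{\nu_d(W_n)}\sup_{g\in\mathcal{G}_n}\left|\int_{W_n}g\,\mathrm{d}\mu\right|\leq\frac{\EE|\mu(\bar B(0,s))|}{\nu_d(\bar B(0,s))}\qquad\text{for all }s\in\NN.\]
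Since $\mu_1$ and $\mu_2$ have the same intensity, the $L^1$ statement of Theorem \ref{thm_ergodic} shows that the right-hand side tends to zero as $s\to\infty$.
\end{proof}

\end{document}
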